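# The Best Rate a Potential Function of the Gap and Slacks Can Guarantee from an Infeasible "Warm Start"

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's method for solving a linear program from an infeasible "warm start" replaces $x\ge 0$ by $y=x+\Delta h>0$, where $\Delta$ is the duality gap and $h>0$ is a shift vector. His analysis assumes that $h^Ts\le\eta$ for all dual feasible slack vectors $s$. It gives a rate of $O(n)$ iterations per unit decrease in $\ln\Delta$ when $\eta=1/(9\sqrt n)$, and a rate of $O(\sqrt n)$ when $\eta=1/(12n)$. We determine how far these results can be improved.

Let $\theta=\sqrt{\eta/(1+\eta)}$. Consider all functions of $(\Delta,y,s)$ that bound the gap and can be decreased by a constant, at every point of every such program, by a Dikin-ellipsoid step or a dual step. We prove that the best rate guaranteed by such a function is

$$\Theta\big(\sqrt n+\theta\,n^{3/4}\big).$$

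Thus the rate $O(\sqrt n)$ is attainable exactly when $\eta=O(1/\sqrt n)$. If the dual region is bounded but no bound is known, the best rate is $\Theta(n^{3/4})$. The lower bound concerns per-step guarantees, not the length of a run on one program. The matching algorithm, like Freund's second algorithm, needs an interior dual starting point.

We also locate, to within $O(\sqrt n)$, the parameter value below which Freund's own primal-dual potential function has local minimizers. For his choice of parameter and large $n$, the constant $1/12$ can be raised to any number below $\sqrt{13+16\sqrt2}\approx5.969$, and local minimizers appear above it.

## 1. Introduction

This study concerns the price of starting a potential reduction algorithm from an infeasible point. Suppose we wish to solve

$$\text{LP:}\qquad \text{minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,$$

with $n$ variables, from a "warm start" that satisfies the equations but has negative components. Freund [6] proposed shifting the nonnegativity constraints by a multiple of the duality gap, so that closing the gap also removes the infeasibility. The primal-dual form of his problem is

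$$
\begin{aligned}
\text{HF:}\qquad \text{minimize}\quad & H=q\ln\Delta-\sum_{j=1}^n\ln y_j-\sum_{j=1}^n\ln s_j\\
\text{s.t.}\quad & Ax=b,\qquad A^T\pi+s=c,\qquad \Delta=c^Tx-b^T\pi,\\
& y=x+\Delta h>0,\qquad s>0,
\end{aligned}
$$

where $h>0$ and $q>n$ are given. For $h=0$ this is the potential function of Todd and Ye [15] and Ye [16].

Freund's analysis needs a bound $h^Ts\le\eta$ on the whole dual feasible region, which he singles out as his most restrictive assumption. His first algorithm has rate $O(n)$ with $\eta=1/(9\sqrt n)$ (his assumption A6). His second has rate $O(\sqrt n)$ with $\eta=1/(12n)$ (his assumption A6′). Here the rate is the coefficient of $\ln(1/\varepsilon^*)$ in the number of iterations needed to reach gap $\varepsilon^*$. Either bound can be enforced by shrinking $h$, but this requires knowing the size of the dual region, and it reduces the infeasibility that a given gap can absorb.

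We ask whether a better analysis, or a better potential function, can tolerate a larger shift. Throughout,

$$\theta=\sqrt{\eta/(1+\eta)}.$$

Our main result (Theorems 3.1 and 4.1) is that the best rate that can be guaranteed by any function of $(\Delta,y,s)$ is $\Theta(\sqrt n+\theta n^{3/4})$. A guarantee means what it does in [6]: the function bounds the gap, and one step decreases it by a constant from every point. The step may be any move within the Dikin ellipsoid, or any dual move that does not increase the gap. The function need not be smooth, separable or logarithmic, but it may not use other problem data or earlier iterates. The optimal rate is attained by adding a multiple of $\ln(1+h^Ts)$ to $H$.

The function $H$ itself tolerates much less. It always admits a constant decrease if $q\ge n+\theta n+\frac12\sqrt n$, and it can have a local minimizer if $n<q\le n+\theta n-2\sqrt n-2$ (Theorems 3.1 and 5.1). For $q=n+\sqrt n$ the threshold is asymptotically $\eta=\sqrt{13+16\sqrt2}\,/n$ (Theorem 5.2). So both of Freund's assumptions are thresholds, up to constant factors, for the rate $O(\sqrt n)$. Assumption A6′ is the threshold for his function, and A6 is the threshold for the whole class.

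Potential reduction algorithms that need no bound on the dual region were given by Anstreicher [3], Todd [13], Freund [7], and Mizuno, Kojima and Todd [10]; see the survey [14]. Their guaranteed rates are of order $n$ or larger, although they do not need a dual feasible start. Ye, Todd and Mizuno [17] obtain the rate $O(\sqrt n)$ by solving a different, homogeneous problem. Our results concern the shifted formulation and give no new bound for linear programming as such.

The closest lower bounds are those of Anstreicher [4] and McDiarmid [9] on the worst single step for Karmarkar's potential function, and that of Bertsimas and Luo [5] for a particular potential reduction algorithm. Each treats one function. The distance bounds of Nesterov and Todd [11] apply to all feasible primal-dual short-step methods, and give order $\sqrt n$. Gu and Roos [8] refute a conjecture that would have given the rate $O(\sqrt n)$ for one infeasible path-following method. The exponential bounds of [1, 2] use data of exponential bit size and concern strong polynomiality rather than rates. We know of no earlier bound above $\sqrt n$ that holds for all potential functions of the gap and slacks.

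Section 2 gives the definitions. Section 3 presents the algorithm, and Section 4 proves the matching lower bound. Section 5 treats the local minimizers of $H$, and Section 6 contains remarks. Three elementary inequalities are collected in the Appendix.

## 2. Notation, Assumptions, and Preliminaries

We write $Y$ and $S$ for the diagonal matrices of $y$ and $s$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal L$ be the null space of $A$. A vector $s$ is *dual feasible* if $s\in c+\mathcal L^\perp$ and $s\ge0$.

Let $n\ge16$ and $\eta>0$. We denote by $\mathcal C(n,\eta)$ the class of instances $(A,b,c,h)$ with $n$ variables that satisfy:

**A1:** The rows of $A$ are linearly independent, and $h>0$.

**A2:** Some dual feasible $s$ is strictly positive.

**A3:** Every dual feasible $s$ satisfies $h^Ts\le\eta$.

The dual feasible region is then bounded, so $\mathcal L^\perp$ contains no nonzero nonnegative vector. Both optimal sets are nonempty and bounded.

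A *point* of an instance is a pair $(x,s)$ that is feasible for HF. Its *state* is the triple $(\Delta,y,s)$. Put $\sigma=1+h^Ts$. Since $\Delta=x^Ts$,

$$y^Ts=\Delta\sigma. \tag{1}$$

Hence $\Delta>0$, and $\sigma$ is determined by the state. A point with a small gap is nearly feasible and nearly optimal, because $x>-\Delta h$ and $c^Tx$ exceeds the optimal value by at most $\Delta$.

For two points $(x,s)$ and $(\tilde x,\tilde s)$ of one instance, define the relative changes $u,v,\delta,t$ by

$$\tilde y=Y(e+u),\qquad \tilde s=S(e+v),\qquad \tilde\Delta=\Delta(1+\delta),\qquad \tilde\sigma=\sigma(1+t). \tag{2}$$

**Definition 2.1.** A move from one point to another is a *short step* if $\|u\|\le1$ and $\|v\|\le1$. It is a *dual step* if $\tilde x=x$ and $\tilde\Delta\le\Delta$. Steps of either kind are *admissible*.

No bound is placed on the length of a dual step. The fixed-length primal step and the dual step of Algorithm 2 in [6] are both admissible.

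**Definition 2.2.** A *potential function* is any function $\Psi$ of positive triples $(\Delta,y,s)$, with values in $\mathbb R\cup\{+\infty\}$, that is finite whenever the products $y_js_j$ are all equal. It *guarantees the rate* $R>0$ on $\mathcal C(n,\eta)$ if there is a constant $K$ such that the following hold at every point of every instance in the class.

**P1:** If $\Psi$ is finite, some admissible step decreases $\Psi$ by at least $1$.

**P2:** $\Psi\ge R\min\{\ln\Delta,0\}-K$.

Both $\Psi$ and $K$ may depend on $n$ and $\eta$. From a finite initial value $\Psi^0$, these two properties give a gap of at most $\varepsilon^*<1$ within $\lceil R\ln(1/\varepsilon^*)+\Psi^0+K\rceil$ steps. The value $+\infty$ is allowed so that an analysis may confine its iterates to a neighborhood defined by the products $y_js_j$.

## 3. A Potential Function Reduction Algorithm

For parameters $q>n$ and $0\le\beta\le n$, let

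$$\Phi=q\ln\Delta+\beta\ln\sigma-\sum_{j=1}^n\ln y_j-\sum_{j=1}^n\ln s_j .$$

By (1), $\Phi$ is a function of the state, and

$$\Phi=(q-n)\ln\Delta-(n-\beta)\ln\sigma+\Gamma+n\ln n, \tag{3}$$

where $\Gamma=n\ln(y^Ts/n)-\sum_j\ln(y_js_j)$. The arithmetic-geometric mean inequality gives $\Gamma\ge0$. We consider two choices of the parameters.

**Choice 1:** $\beta=0$ and $q\ge n+\theta n+\frac12\sqrt n$. Here $\Phi=H$.

**Choice 2:** $\beta=n-2\hat\theta n^{3/4}$ and $q=n+\sqrt n+2\hat\theta n^{3/4}$, where $\theta\le\hat\theta\le1$.

A *direction* at the point $(x,s)$ is a pair $(\xi,\zeta)\in\mathcal L\times\mathcal L^\perp$. Moving to $(x+\xi,s+\zeta)$ gives, in the notation (2),

$$\delta=\frac{s^T\xi+x^T\zeta}{\Delta},\qquad t=\frac{h^T\zeta}{\sigma},\qquad u=Y^{-1}(\xi+\delta\Delta h),\qquad v=S^{-1}\zeta .$$

The linear map $(\xi,\zeta)\mapsto(u,v)$ is one-to-one. Indeed, if $u=v=0$, then $\zeta=0$ and $\xi=-\delta\Delta h$, so $\delta=-\delta h^Ts$ and $\delta=0$. There is therefore a unique pair $(d,f)$ in the range of this map such that, for all directions,

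$$q\delta+\beta t-e^Tu-e^Tv=d^Tu+f^Tv. \tag{4}$$

The left side is the directional derivative of $\Phi$. Thus $(d,f)$ is the scaled projected gradient, as in [16] and [6], and it is found by solving one least-squares problem. Put $\lambda=\|(d,f)\|$.

**Algorithm** $(A,b,c,h,x^0,s^0,\varepsilon^*,q,\beta)$

**Step 0 (Initialization).** Set $(x,s)=(x^0,s^0)$, a given point.

**Step 1 (Gap Test).** If $\Delta\le\varepsilon^*$, stop.

**Step 2 (Direction).** Compute $(d,f)$ and $\lambda$.

**Step 3 (Primal-Dual Step).** Take the step with $(u,v)=-\alpha(d,f)/\lambda$, where $\alpha=1/6$. Go to Step 1.

The requirement in Step 0 is assumption A4′ of [6]. The analysis rests on two lemmas.

**Lemma 3.1 (Improvement).** If $\lambda>0$ and $0<\alpha<1$, the step in Step 3 is a short step, and it changes $\Phi$ by at most $-\alpha\lambda+\dfrac{\alpha^2}{2(1-\alpha)}$.

**Lemma 3.2 (Size of the Gradient).** Under Choice 1 or Choice 2, $\lambda>1/5$ at every point of every instance in $\mathcal C(n,\eta)$.

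**Theorem 3.1.** Under either choice, $60\Phi$ guarantees the rate $60(q-n)$ on $\mathcal C(n,\eta)$. For $0<\varepsilon^*\le\Delta^0$, the algorithm stops within

$$\Big\lceil 60\Big((q-n)\ln\frac{\Delta^0}{\varepsilon^*}+(n-\beta)\ln(1+\eta)+\Gamma^0\Big)\Big\rceil$$

iterations, where $\Delta^0$ and $\Gamma^0$ are the initial values of $\Delta$ and $\Gamma$.

*Proof.* By the two lemmas, each iteration decreases $\Phi$ by at least $\frac1{30}-\frac1{60}=\frac1{60}$. By (3) and $1\le\sigma\le1+\eta$, after $i$ iterations

$$(q-n)\ln\Delta-(n-\beta)\ln(1+\eta)\ \le\ \Phi-n\ln n\ \le\ (q-n)\ln\Delta^0+\Gamma^0-\frac i{60}.$$

The first inequality holds at every point and gives P2. The two together give the iteration bound. ∎

Choice 2 with $\hat\theta=\theta$ has rate $O(\sqrt n+\theta n^{3/4})$. With $\hat\theta=1$ it needs no knowledge of $\eta$, and it takes $O\big(n^{3/4}\ln((1+\eta)\Delta^0/\varepsilon^*)+\Gamma^0+1\big)$ iterations.

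### Analysis of the Step

*Proof of Lemma 3.1.* Since $\|(u,v)\|=\alpha<1$, the new slacks are positive. The change in $\Phi$ is

$$q\ln(1+\delta)+\beta\ln(1+t)-\sum_j\ln(1+u_j)-\sum_j\ln(1+v_j).$$

By Proposition A.1 and (4), this is at most $d^Tu+f^Tv+\alpha^2/(2(1-\alpha))$. Finally, $d^Tu+f^Tv=-\alpha\lambda$. ∎

### Analysis of the Gradient

Define

$$N=n+\tfrac12(e^Td+e^Tf),\qquad T=q+\beta-2N .$$

**Proposition 3.1.** If $\lambda<1$, there is a dual feasible $s'>0$ such that, with $z=S^{-1}s'$, $\sigma'=1+h^Ts'$ and $\chi=\sigma/\sigma'$,

$$\sum_j\frac{1+d_j}{z_j}=q\chi,\qquad\qquad \sum_j(1+f_j)z_j=\frac\beta\chi-T. \tag{5}$$

*Proof.* Let $g=Y^{-1}(e+d)>0$, $r=S^{-1}(e+f)$ and $w=q/\Delta-h^Tg$. Then (4) reads

$$w(s^T\xi+x^T\zeta)+\beta h^T\zeta/\sigma=g^T\xi+r^T\zeta$$

for all $\xi\in\mathcal L$ and $\zeta\in\mathcal L^\perp$. Therefore

$$g-ws\in\mathcal L^\perp,\qquad wx+\beta h/\sigma-r\in\mathcal L .$$

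Since $\mathcal L^\perp$ contains no positive vector, $w>0$. Hence $s'=g/w$ is dual feasible, and the definition of $w$ gives $w\Delta\sigma'=q$.

We have $1+d_j=wy_js_jz_j$. By (1), the first sum in (5) is therefore $w\Delta\sigma=q\chi$.

For the second sum, note that $s-s'\in\mathcal L^\perp$ is orthogonal to $wx+\beta h/\sigma-r$. The three terms of this inner product are computed from

$$
\begin{aligned}
wx^T(s-s')&=w\Delta\sigma'-wy^Ts'=q-n-e^Td,\\
\beta h^T(s-s')/\sigma&=\beta-\beta/\chi,\\
r^T(s-s')&=n+e^Tf-\textstyle\sum_j(1+f_j)z_j .
\end{aligned}
$$

Equating the sum of the first two to the third proves the claim. ∎

**Proposition 3.2.** If $\lambda\le1/5$, then $|N-n|\le\sqrt n/7$ and

$$(q-N)^2\le\frac n{36}+(1-\chi)\,qT. \tag{6}$$

*Proof.* We have $|N-n|\le\lambda\sqrt{n/2}\le\sqrt n/7$, so $N\le10n/9$. Multiply the two equations (5), and apply the Cauchy–Schwarz inequality and Proposition A.2:

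$$q\beta-\chi qT\ \ge\ \Big(\sum_j\sqrt{(1+d_j)(1+f_j)}\Big)^2\ \ge\ \Big(N-\frac1{80}\Big)^2\ \ge\ N^2-\frac n{36}.$$

Substituting $\beta=T+2N-q$ gives (6). ∎

*Proof of Lemma 3.2.* Suppose $\lambda\le1/5$. By A3, $\chi-1\le\eta$ and $1-\chi\le\theta^2$.

Under Choice 1, the second equation in (5) shows that $T=q-2N<0$. Hence

$$(1-\chi)qT\le\eta\,q(2N-q)=\eta\big(N^2-(q-N)^2\big).$$

Then (6) gives $(q-N)^2\le n/36+\theta^2N^2$, and so

$$q\le(1+\theta)N+\tfrac16\sqrt n\le n+\theta n+\big(\tfrac27+\tfrac16\big)\sqrt n .$$

This contradicts the choice of $q$.

Under Choice 2, $T=\sqrt n+2(n-N)$ lies in $(0,\frac97\sqrt n]$, and $q\le\frac94n$. Then (6) gives $(q-N)^2\le n/36+3\hat\theta^2n^{3/2}$. But $q-N\ge\frac67\sqrt n+2\hat\theta n^{3/4}$, again a contradiction. ∎

## 4. A Lower Bound for All Potential Functions

A potential function sees only the state, and many instances share a given state. We exploit this by choosing, for each state, an instance on which every admissible step makes little progress. The argument has the form of Spencer's balancing games [12], in which one player chooses a line and the other chooses how to move along it.

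For a positive triple $(\Delta,y,s)$ write $\sigma=y^Ts/\Delta$ and $\tau=\sigma-1$. An instance *realizes* the triple if the triple is the state of one of its points. In that case $\tau=h^Ts$.

**Lemma 4.1 (Any Shift).** Let $n\ge100$. Every triple with $0<\tau\le\eta$ is realized by an instance in $\mathcal C(n,\eta)$ on which every admissible step from it satisfies $\tilde\tau=\tau$ and $\ln\tilde\Delta\ge\ln\Delta-10/\sqrt n$.

**Lemma 4.2 (Large Shift).** Let $576/\sqrt n\le\omega\le1/4$. For triples with $\omega<\tau<2\omega$, define

$$W=\ln\Delta+\omega\ln(\tau-\omega)+\omega\ln(2\omega-\tau).$$

Every such triple is realized, at a point with $x\not\ge0$, by an instance in $\mathcal C(n,2\omega)$ on which every admissible step from it satisfies

$$\omega<\tilde\tau<2\omega\qquad\text{and}\qquad \tilde W\ge W-\frac{44}{\sqrt\omega\,n^{3/4}}.$$

**Theorem 4.1.** Let $n\ge100$ and $\eta>0$. If a potential function guarantees the rate $R$ on $\mathcal C(n,\eta)$, in the sense of Definition 2.2, then

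$$R\ge\frac{\sqrt n+\theta n^{3/4}}{500}.$$

*Proof.* Let $\omega=\theta^2/4$, so that $\omega\le1/4$ and $2\omega\le\eta$. Start from a triple with equal products $y_js_j$ and $\tau=3\omega/2$. The potential $\Psi$ is finite there.

Suppose first that $\omega\ge576/\sqrt n$. At the current triple, take the instance from Lemma 4.2 and the step promised by P1. Repeat from the new state. This gives an infinite sequence of states with

$$\Psi^i\le\Psi^0-i,\qquad \ln\Delta^i\ge W^i\ge W^0-\frac{88\,i}{\theta n^{3/4}}.$$

Property P2 applies to each of them, so

$$\Psi^0-i\ \ge\ R\min\Big\{W^0-\frac{88\,i}{\theta n^{3/4}},\,0\Big\}-K .$$

Dividing by $i$ and letting $i\to\infty$ gives $\theta n^{3/4}\le88R$.

For any $\omega$, the same argument with Lemma 4.1 gives $\sqrt n\le10R$. If $\omega<576/\sqrt n$, then $\theta n^{3/4}<48\sqrt n\le480R$. In both cases $\sqrt n+\theta n^{3/4}\le490R$. ∎

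### Construction of the Instances

Fix a triple with $\tau>0$. Let $p=Ys/(y^Ts)$, so that $e^Tp=1$. For ease of notation, suppose that $p_1$ and $p_2$ are the two smallest components of $p$. Then

$$p_1+p_2\le2/n. \tag{7}$$

The construction uses two numbers $m$ and $M$ with

$$M\ge4,\qquad \sigma|m|/M<\tau. \tag{8}$$

Let $a=(M,-M,1,\dots,1)^T$. Choose a vector $k>0$ such that $(k_3,\dots,k_n)$ is proportional to $(p_3,\dots,p_n)$ and

$$e^Tk=\tau/\sigma,\qquad a^Tk=m,\qquad k_1+k_2\ge\frac{3\tau}{4\sigma}. \tag{9}$$

Such a vector exists. If the constant of proportionality is zero, the two equations give $k_{1},k_2=\frac12(\tau/\sigma\pm m/M)$, and these are positive by (8). Any sufficiently small positive constant therefore works.

There are two types of instance, distinguished by a subspace $\mathcal Z$:

$$\text{Type I: }\ \mathcal Z=\{0\},\qquad\qquad \text{Type II: }\ \mathcal Z=\{w:\ w_1=w_2=0,\ p^Tw=0\}.$$

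In both cases $p^Tw=k^Tw=0$ for $w\in\mathcal Z$. Let the rows of $A$ be a basis of $S(\mathbb Ra+\mathcal Z)$, and set

$$c=s,\qquad h=\sigma S^{-1}k,\qquad x=y-\Delta h,\qquad b=Ax .$$

Then $h^Ts=\tau$ and $x^Ts=\Delta\sigma-\Delta\tau=\Delta$. So the instance satisfies A1 and A2, and it realizes the triple at $(x,s)$.

**Proposition 4.1.** Every dual feasible vector of this instance has the form $\tilde s=S(e+Va+w)$, with $w\in\mathcal Z$ and $|V|\le1/M$. Moreover, $h^T\tilde s=\tau+\sigma mV$.

*Proof.* The form of $\tilde s$ follows from the choice of $A$ and $c$. Nonnegativity of $\tilde s_1$ and $\tilde s_2$ gives $|V|\le1/M$. The last claim follows from (9) and $k^Tw=0$. ∎

Hence every step from $(x,s)$ has $t=mV$. The next proposition shows that, when $m$ is not too close to $1$, the pair $(\delta,t)$ is nearly confined to the line $t=m\delta$.

**Proposition 4.2.** Every admissible step from $(x,s)$ satisfies

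$$|m-1|\,|\delta-V|\le\frac{4M}{n}, \tag{10}$$

$$|t|\le|p^Tu|+|\delta-V|+\frac3n. \tag{11}$$

In Type II, $u_3=\dots=u_n$. For a dual step, $u_j=\delta k_j/p_j$ for all $j$.

*Proof.* We have $\tilde x-x=Yu-\delta\Delta h$, and therefore

$$s_j(\tilde x_j-x_j)=\Delta\sigma\,(p_ju_j-\delta k_j).$$

For a dual step this gives $u_j=\delta k_j/p_j\le0$. Since always $u_j>-1$, both kinds of admissible step have $|u_j|\le1$.

The condition $A(\tilde x-x)=0$ says that

$$\sum_ja_jp_ju_j=m\delta,\qquad\qquad \sum_jw_jp_ju_j=0\quad\text{for all }w\in\mathcal Z. \tag{12}$$

In Type II the second condition forces $u_3=\dots=u_n$.

At the new point, (1) reads $\sum_jp_j(1+u_j)(1+Va_j+w_j)=(1+\delta)(1+mV)$. Expanding and using (12), we obtain

$$p^Tu+Vp^Ta=\delta+mV. \tag{13}$$

Combining (13) with the first equation in (12) gives

$$(m-1)(\delta-V)=\sum_{j=1}^2(a_j-1)\,p_j\,(u_j-V).$$

By (7), the right side is at most $(M+1)(1+1/M)(2/n)\le4M/n$ in absolute value. This proves (10).

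Equation (13) also gives $t=p^Tu+(V-\delta)+V(p^Ta-1)$. The last term is at most $(1/M)(M+1)(2/n)\le3/n$ in absolute value. This proves (11). ∎

*Proof of Lemma 4.1.* Use Type I with $m=0$ and $M=\sqrt n$. By Proposition 4.1, $h^T\tilde s=\tau\le\eta$ on the whole dual region, and $|V|\le1/\sqrt n$. By (10), $|\delta|\le5/\sqrt n\le1/2$. Hence $\ln(1+\delta)\ge-2|\delta|\ge-10/\sqrt n$. ∎

### Choice of the Slope

For Lemma 4.2 we would like the line $t=m\delta$ to be tangent to the level curve of $W$. The estimate (10) is useless for $m=1$, and the construction has no vertical line. We stay a distance $\nu$ away from these two slopes. The resulting mismatch costs about $\nu/\sqrt n$ per step, while (10) costs about $1/(n\omega\nu)$. Balancing the two produces the exponent $3/4$.

*Proof of Lemma 4.2.* Put $\nu=(\omega\sqrt n)^{-1/2}$. The hypotheses give

$$\nu\le\frac1{24},\qquad \sqrt n\ge2304,\qquad \sigma<\frac32,\qquad \frac1{n\omega}=\frac{\nu^2}{\sqrt n}.$$

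*The instance.* Define

$$\varphi=\frac{\sigma\omega}{\tau-\omega}-\frac{\sigma\omega}{2\omega-\tau},\qquad r=\min\{\tau-\omega,\ 2\omega-\tau\}.$$

The larger of $\tau-\omega$ and $2\omega-\tau$ is at least $\omega/2$, so $\sigma\omega/r\le|\varphi|+3$. Choose $\psi$ with

$$|\psi-\varphi|\le\nu,\qquad|\psi|\ge\nu,\qquad|1+\psi|\ge\nu .$$

This is possible because the two excluded intervals have radius $\nu$ and are disjoint. Then

$$\sigma\omega/r<|\psi|+4. \tag{14}$$

Set

$$m=-\frac1\psi,\qquad M=\frac{|\psi|+4}{|\psi|\,\omega}.$$

Use Type I if $|\psi|\ge1/2$, and Type II otherwise.

We have $M\ge1/\omega\ge4$, and (14) gives $\sigma|m|/M<r<\tau$. So (8) holds. By Proposition 4.1, $\omega<h^T\tilde s<2\omega$ on the whole dual region. The instance therefore lies in $\mathcal C(n,2\omega)$, and every step has $\omega<\tilde\tau<2\omega$.

By (9) and (7), $k_1+k_2>\omega/2>2/n\ge p_1+p_2$. Since $x_js_j=\Delta\sigma(p_j-k_j)$, one of $x_1$ and $x_2$ is negative.

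*The step stays near a line.* Consider any admissible step. We have $V=-\psi t$ and $|m-1|=|1+\psi|/|\psi|$. Since $|\psi|+4\le|1+\psi|+5$, inequality (10) gives

$$|\delta+\psi t|\ \le\ \frac{4(|\psi|+4)}{n\omega\,|1+\psi|}\ \le\ \frac4{n\omega}\Big(1+\frac5\nu\Big)\ \le\ \frac{24\nu}{\sqrt n}\ \le\ \frac1{\sqrt n}. \tag{15}$$

*The step does not go far along the line.* We claim that

$$|t|\le\frac3{\sqrt n},\qquad |\psi t|\le\frac{3}{2\sqrt n}. \tag{16}$$

For a dual step, $u_j>-1$ gives $|\delta|k_j<p_j$. Summing over $j=1,2$ shows that

$$|\delta|\le\frac4{n\omega}\le\frac1{2\sqrt n}\qquad\text{for a dual step.} \tag{17}$$

In Type I it suffices to prove the second inequality in (16), whose left side is $|V|$. For a short step, $v=Va$ and $\|a\|\ge\sqrt n$, so $|V|\le1/\sqrt n$. For a dual step the inequality follows from (15) and (17).

In Type II it suffices to prove the first inequality. For a short step, $u_3=\dots=u_n$ gives $|p^Tu|\le2/n+1/\sqrt{n-2}$. For a dual step, $|p^Tu|=|\delta|\,e^Tk\le|\delta|$. In both cases $|p^Tu|\le3/(2\sqrt n)$. Now (11) and (15) give $|t|\le5/(2\sqrt n)+3/n\le3/\sqrt n$. This proves (16).

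*The change in $W$.* From (14), (15) and (16),

$$|\delta|\le\frac5{2\sqrt n},\qquad\qquad \frac{|\tilde\tau-\tau|}{r}=\frac{\sigma|t|}{r}\le\frac{(|\psi|+4)|t|}{\omega}\le\frac{14}{\omega\sqrt n}=14\nu^2 .$$

Both bounds are below $1/2$. Applying Proposition A.1 with $\alpha=1/2$ to each of the three logarithms in $W$ yields

$$\tilde W-W\ \ge\ \delta+\varphi t-\delta^2-2\omega(14\nu^2)^2 .$$

By (15) and (16),

$$\delta+\varphi t=(\delta+\psi t)+(\varphi-\psi)t\ge-27\nu/\sqrt n .$$

Since $\omega\nu^2=1/\sqrt n$ and $\omega\le1/4$,

$$\delta^2+2\omega(14\nu^2)^2\le(2+392)\,\nu^2/\sqrt n\le17\nu/\sqrt n .$$

Hence $\tilde W-W\ge-44\nu/\sqrt n=-44/(\sqrt\omega\,n^{3/4})$. ∎

## 5. Local Minimizers of Freund's Potential Function

Choice 1 asks for $q-n$ slightly above $\theta n$. In this section we show that $H$ needs essentially this much.

Say that $H$ has a *trap* on an instance if it has a local minimizer, and the gap is bounded below by a positive constant on all continuous paths that start near this minimizer and along which $H$ does not increase. At the minimizer $\lambda=0$, although $\Delta>0$.

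**Lemma 5.1 (Existence of Traps).** Let $q=n+\rho$ with $\rho>0$. Suppose that some $\gamma>0$ satisfies $\rho+\gamma<n-2$ and

$$(\rho^2+2\gamma n)\sqrt{1+4/\gamma}\ \le\ \theta^2(n-2)^2. \tag{18}$$

Then $H$ has a trap on an instance in $\mathcal C(n,\eta)$ with one equality constraint.

**Theorem 5.1.** If $n<q\le n+\theta n-2\sqrt n-2$, then $H$ has a trap on an instance in $\mathcal C(n,\eta)$ with one equality constraint.

*Proof.* Take $\gamma=\rho/\sqrt n$. Since $\sqrt{1+4/\gamma}\le1+2/\gamma$, the left side of (18) is at most $(\rho+2\sqrt n)^2$. By hypothesis $\rho+2\sqrt n\le\theta(n-2)$. Also $\gamma<\sqrt n$, so $\rho+\gamma<n-2$. Lemma 5.1 applies. ∎

For Freund's value of $q$ the threshold can be found exactly in the limit. Let

$$\kappa^*=\sqrt{13+16\sqrt2}=5.968\ldots$$

**Theorem 5.2.** Let $q=n+\sqrt n$, and fix $\kappa>0$.

(i) If $\kappa>\kappa^*$, then for all large $n$, $H$ has a trap on an instance in $\mathcal C(n,\kappa/n)$.

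(ii) If $\kappa<\kappa^*$, there is $\lambda_0\in(0,1]$, depending only on $\kappa$, such that for all large $n$ we have $\lambda\ge\lambda_0$ at every point of every instance in $\mathcal C(n,\kappa/n)$. Consequently $4H/\lambda_0^2$ guarantees the rate $4\sqrt n/\lambda_0^2$ on this class.

We prove this theorem after the lemma.

*Proof of Lemma 5.1.* Let $n'=n-2$, and define $\ell>1$ by $\ell+1/\ell=2+\gamma$. Then $(\ell+1)/(\ell-1)=\sqrt{1+4/\gamma}$. Put

$$z=(1/\ell,\ \ell,\ \bar z,\dots,\bar z)^T,\qquad \bar z=1-\frac{\rho+\gamma}{n'}>0,\qquad Z=\sum_j\frac1{z_j}.$$

Direct calculation gives $e^Tz=n-\rho$ and

$$Z=2+\gamma+\frac{n'^2}{n'-\rho-\gamma},\qquad Z-q=\frac{\rho^2+2\gamma n'-\gamma^2}{n'-\rho-\gamma}>0 .$$

Hence, by (18),

$$0<1-\frac qZ<\frac{\rho^2+2\gamma n}{n'^2}\le\theta^2\,\frac{\ell-1}{\ell+1}. \tag{19}$$

*The instance.* Take $A=(e-z)^T$, $b=\rho$ and $c=e$. The dual slacks are $s(\pi)=e-\pi(e-z)$. Their first two components confine $\pi$ to $[-1/(\ell-1),\ \ell/(\ell-1)]$, and on this interval $s_1\le1+1/\ell$. We seek a shift vector with

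$$\frac{1+h^Tz}{1+h^Te}=\frac qZ. \tag{20}$$

First try $h=(h_1,0,\dots,0)^T$. Then (20) says that

$$\frac{h_1}{1+h_1}=\Big(1-\frac qZ\Big)\frac{\ell}{\ell-1}.$$

By (19), this has a solution $h_1>0$, and the number $\eta'=h_1(1+1/\ell)$ satisfies $\eta'/(1+\eta')\le\eta'/(1+h_1)<\theta^2$. Thus $h^Ts\le\eta'<\eta$ on the dual region.

Now decrease $\bar z$ slightly, updating $A$ and $Z$, and give $h_2,\dots,h_n$ small positive values. After clearing denominators, (20) is linear in $h_1$ with a nonzero coefficient, so a small change in $h_1$ restores it. By continuity we obtain an instance in $\mathcal C(n,\eta)$ that satisfies (20) and

$$e^Tz<n-\rho. \tag{21}$$

*A point with $\pi=0$.* Let $\sigma'=1+h^Tz$, and define

$$\bar\Delta=q/\sigma',\qquad \bar y_j=1/z_j,\qquad \bar x=\bar y-\bar\Delta h .$$

By (20), $e^T\bar x=\bar\Delta$. Also $z^T\bar x=n-q+\bar\Delta$, so $A\bar x=\rho$. Thus $(\bar x,e)$ is a point with state $(\bar\Delta,\bar y,e)$. Let $\bar H$ be the value of $H$ there. By (21),

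$$\frac{d}{d\pi}H(\bar x,s(\pi))\Big|_{\pi=0}=-\rho\Big(\frac q{\bar\Delta}-h^Tz\Big)+e^T(e-z)=n-\rho-e^Tz>0 .$$

So some points with $\pi<0$ have $H<\bar H$.

*The trap.* At any point, $x^Tz=\Delta-\rho(1-\pi)$, and hence

$$\Delta\sigma'=y^Tz+\rho(1-\pi). \tag{22}$$

For $\pi\le0$ it follows that

$$H\ge G(y)-\sum_j\ln s_j(\pi),\qquad\text{where}\quad G(y)=q\ln\frac{y^Tz+\rho}{\sigma'}-\sum_j\ln y_j .$$

The weighted arithmetic-geometric mean inequality gives $(y^Tz+\rho)/q\ge\prod_j(y_jz_j)^{1/q}$. Therefore $G(y)\ge G(\bar y)=\bar H$. In particular, $H\ge\bar H$ at all points with $\pi=0$.

Since $q>n$ and $\rho>0$, the sublevel sets of $G$ are compact subsets of the open positive orthant. The vectors $s(\pi)$ are bounded, and by (22) the vector $x$ depends continuously on $(y,\pi)$. The set of points with $\pi\le0$ and $H\le\bar H$ is therefore compact.

The minimum of $H$ on this set is below $\bar H$, so it is attained where $\pi<0$. The minimizing point is a local minimizer of $H$. A path that starts near it and does not increase $H$ can never reach $\pi=0$. By (22), $\Delta>\rho/\sigma'$ along the whole path. ∎

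*Proof of Theorem 5.2.* For (i), apply Lemma 5.1 with $\rho=\sqrt n$ and $\gamma=\sqrt2-1$. The left side of (18) equals $\kappa^*n$ by Proposition A.3, and the right side is $(\kappa+o(1))n$.

For (ii), suppose that no such $\lambda_0$ exists. Then there is a sequence of instances and points with $n\to\infty$ and $\lambda\to0$. Apply Proposition 3.1 with $\beta=0$, and put

$$D_j=\frac{(1-z_j)^2}{z_j},\qquad D=\sum_jD_j .$$

We have

$$\sum_j\big[(1/z_j-1)^2+(z_j-1)^2\big]=\sum_jD_j(D_j+2)\le(D+1)^2 .$$

Adding the two equations (5) therefore gives

$$q(\chi-1)=D+\sum_j\big[d_j(1/z_j-1)+f_j(z_j-1)\big]\ \ge\ D-\lambda(D+1). \tag{23}$$

Since $q(\chi-1)\le q\eta\le2\kappa$, both $D$ and $\|z-e\|$ remain bounded. The second equation in (5) now gives

$$e^T(e-z)=\sqrt n-e^Td+f^T(z-e)=(1+o(1))\sqrt n .$$

Thus $s'-s$ is a nonzero vector of $\mathcal L^\perp$, and so it has components of both signs. Number the components so that $z_1<1$ is the smallest and $z_2>1$ is the largest. By the Cauchy–Schwarz inequality,

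$$\sum_{j\ge3}D_j\ \ge\ \frac{\big(\sum_{j\ge3}(1-z_j)\big)^2}{\sum_{j\ge3}z_j}=1+o(1). \tag{24}$$

The vector $s+\mu(s'-s)$ is dual feasible for all $\mu$ in an interval of length

$$\Lambda=\frac1{1-z_1}+\frac1{z_2-1}.$$

Its inner product with $h$ stays in $[0,\eta]$ on this interval. Hence $\chi-1\le|\sigma-\sigma'|\le\eta/\Lambda$. Together with (23), (24) and Proposition A.3, this gives

$$q\eta\ \ge\ (1-o(1))\,\Lambda\,(1+D_1+D_2)\ \ge\ (1-o(1))\,\kappa^* .$$

But $q\eta\to\kappa<\kappa^*$, a contradiction.

Finally, Lemma 3.1 with $\alpha=\lambda_0/2$ gives a decrease of at least $\lambda_0^2/4$, and (3) gives P2. ∎

## 6. Remarks

**Comparison of the Assumptions.** The table summarizes the results at three sizes of shift.

| Bound $\eta$ | Rate proved in [6] | Value of $q-n$ needed to rule out traps of $H$ | Best rate under Definition 2.2 |
|---|---|---|---|
| $1/(12n)$ | $O(\sqrt n)$ | $O(\sqrt n)$ | $\Theta(\sqrt n)$ |
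| $1/(9\sqrt n)$ | $O(n)$ | $\frac13n^{3/4}+O(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $1$ | none | $n/\sqrt2+O(\sqrt n)$ | $\Theta(n^{3/4})$ |

Identity (3) explains the weakness of $H$. With $\beta=0$ it contains the term $-n\ln(1+h^Ts)$, which rewards dual solutions with large $h^Ts$ whether or not they are good. Choice 2 removes most of this reward. Freund's $O(n)$ algorithm in the second row keeps one advantage over ours: it needs only a lower bound on the optimal value, not a dual feasible start.

**Scope of the Lower Bound.** The proof of Theorem 4.1 changes the instance at every step. It shows that if a potential function satisfies P2 with too small a rate, then P1 fails at some point of some instance. It does not show that an algorithm needs $\theta n^{3/4}\ln(1/\varepsilon^*)$ iterations on one fixed program.

The theorem also does not cover guarantees that rely on long primal steps, on earlier iterates, or on a constant $K$ that depends on the instance. Some restriction on the steps is unavoidable, since one unrestricted step can reach any point. Finally, the potential function may use $h$ only through $\Delta$ and $y$, as the functions in [6] do. A function with separate access to $h$ could substitute a smaller shift for the one under study.

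## Appendix – Some Elementary Inequalities

**Proposition A.1.** If $a>-1$, then $\ln(1+a)\le a$. If $|a|\le\alpha<1$, then $\ln(1+a)\ge a-\dfrac{a^2}{2(1-\alpha)}$.

*Proof.* The first inequality follows from concavity. For the second, the power series gives $a-\ln(1+a)\le\frac12\sum_{i\ge2}|a|^i$. ∎

**Proposition A.2.** If $\|(d,f)\|\le1/5$, then

$$\sum_j\sqrt{(1+d_j)(1+f_j)}\ \ge\ n+\tfrac12(e^Td+e^Tf)-\tfrac1{80}.$$

*Proof.* The quantity $n+\frac12(e^Td+e^Tf)$ exceeds the left side by

$$\frac12\sum_j\frac{(d_j-f_j)^2}{\big(\sqrt{1+d_j}+\sqrt{1+f_j}\big)^2}\ \le\ \frac12\cdot\frac{2/25}{16/5}=\frac1{80}. \qquad ∎$$

**Proposition A.3.** The minimum of $(1+2\gamma)\sqrt{1+4/\gamma}$ over $\gamma>0$ is $\kappa^*$, attained at $\gamma=\sqrt2-1$. Moreover, if $0<z_1<1<z_2$, then

$$\Big(\frac1{1-z_1}+\frac1{z_2-1}\Big)\Big(1+\frac{(1-z_1)^2}{z_1}+\frac{(1-z_2)^2}{z_2}\Big)\ge\kappa^* .$$

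*Proof.* The derivative of $(1+2\gamma)^2(1+4/\gamma)$ has the sign of $\gamma^2+2\gamma-1$. At $\gamma=\sqrt2-1$ this function equals $(9-4\sqrt2)(5+4\sqrt2)=13+16\sqrt2$.

For the second claim, let $r_j=(1+z_j)/(2|1-z_j|)>1/2$. The first factor is $\Lambda=r_1+r_2$, and $(1-z_j)^2/z_j=1/(r_j^2-\frac14)$. The function $1/(r^2-\frac14)$ is convex for $r>1/2$. So the second factor is at least $1+2\gamma$, where $\gamma=4/(\Lambda^2-1)$. Since $\Lambda=\sqrt{1+4/\gamma}$, the first claim applies. ∎
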